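# Online View Maintenance When Updates Cancel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A materialized view can be maintained in batches as long as the cost of its pending updates stays below a response-time bound $H$. If updates only accumulate, relaxing the online algorithm's bound to $\rho H$, for any fixed $\rho>1$, yields a constant competitive ratio. We ask how much relaxation is needed when later updates can cancel earlier ones. Suppose each of $n$ base tables has a signed real backlog, whose processing cost is a concave non-decreasing function $f$ of its magnitude. We show that there is a sharp threshold at
$$\gamma(f)=\sup_{s>0}\frac{2f(s)}{f(2s)},$$
the largest factor saved by merging two equal batches. For fixed $\rho>\gamma(f)$, a deterministic algorithm achieves a ratio independent of $n$ and $H$. For fixed $1<\rho<\gamma(f)$, the best ratio in the worst case over $H$ is $2^{\Theta(n)}$ for deterministic algorithms, and $\Theta(n)$ for randomized algorithms against an oblivious adversary. For example, the threshold for $f(s)=s^p$ is $2^{1-p}$. If backlogs must be integers, the threshold is $2$ for every $f$. The main algorithm solves a two-sided fractional paging problem and rounds its solution using the Helly property of intervals. The lower bounds hide the offline schedule in a list-decodable code.

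## 1 Introduction

A *materialized view* stores the answer to a query over several *base tables*. Large batches of updates are cheaper per update than small ones, so it pays to postpone maintenance. A *response-time constraint* limits the postponement: it must always be possible to bring the view up to date at cost at most $H$. Munagala, Yang, and Yu [10] studied the resulting online problem. For all concave batch costs, they obtained a constant competitive ratio with a constant-factor relaxation of $H$.

In their model, a backlog shrinks only when it is processed. In practice it can also shrink for free. A stock position is bought and then sold, or a tuple is inserted and then deleted, and only the net change has to reach the view. Cancellation gives an offline schedule a new advantage. It can leave the view in a well-chosen state around which the data fluctuates, and pay nothing for a long time. We determine how much relaxation an online algorithm needs to make up for this.

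**Problem statement.** There are $n$ base tables. Table $i$ has a known concave non-decreasing cost function $f_i:[0,\infty)\to[0,\infty)$, with $f_i(0)=0$ and $f_i(s)>0$ for $s>0$. A jump at $0$, representing a startup cost, is allowed. Write
$$d_i(a,b)=f_i(|a-b|),\qquad d(x,y)=\sum_{i=1}^n d_i(x_i,y_i).$$
Since each $f_i$ is subadditive, $d$ is a metric.

A vector of signed updates arrives at each step. Let $x_t$ be the sum of the vectors received up to step $t$; we call $x_t$ the *request*. After seeing it, the algorithm chooses a vector $z_t$, the total that it has processed, and pays $d(z_{t-1},z_t)$. Initially $x_0=z_0=0$. The backlog is $x_t-z_t$, and an online algorithm with *relaxation* $\rho$ must always satisfy
$$d(z_t,x_t)\le \rho H .$$
We compare it with the cost OPT of a best offline schedule $c_t$, which has $c_0=0$ and $d(c_t,x_t)\le H$. An algorithm is $\alpha$-competitive if its expected cost is at most $\alpha\cdot\mathrm{OPT}$ plus a constant independent of the requests. Randomized algorithms face an oblivious adversary. We do not restrict running time.

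In the *real model*, which is our default, all vectors lie in $\mathbb R^n$. In the *integer model* they lie in $\mathbb Z^n$. The problem of [10] is the integer model with $x_t$ and all schedules non-decreasing, and with schedules never exceeding $x_t$. We allow a schedule to process any vector. Allowing it to process only part of the current backlog changes neither our thresholds nor our growth rates in $n$ (Lemma 4).

**Our results.** Let $\gamma(f)=\sup_{s>0}2f(s)/f(2s)$, which lies in $[1,2]$. Suppose all tables have the cost function $f$. For fixed $f$ and $\rho$, the best competitive ratio in the real model, in the worst case over $H$, is as follows.

| Relaxation | Deterministic | Randomized |
|---|---|---|
| $1<\rho<\gamma(f)$ | $2^{\Theta(n)}$ | $\Theta(n)$ |
| $\rho>\gamma(f)$ | $O(1)$ | $O(1)$ |

In the integer model the same table holds with $2$ in place of $\gamma(f)$.

Our main algorithm, in Section 4, also allows different cost functions. With relaxation $\max_i\gamma(f_i)+\epsilon$, where $0<\epsilon\le1$, its ratio is $O(1/\epsilon^2)$. Section 2 treats $\rho>2$, where a simple rule suffices. Section 3 develops the fractional algorithm and settles linear costs, for which the best dimension-independent ratio at $\rho=1+\epsilon$ is $\Theta(1/\epsilon)$. Sections 5 and 6 prove the first row of the table. We do not determine the ratio at $\rho=1$ or exactly at the threshold.

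The formula for the threshold comes from tables that switch between the values $0$ and $D$. An offline schedule can pick one value for each table and be wrong on about half of the tables at every step. Its pending cost is then about $f(D)/2$ per table. An online algorithm that cannot identify these values can do no better than wait halfway, with pending cost $f(D/2)$ per table. The quotient is $2f(D/2)/f(D)$. We show that identifying the values is indeed expensive, and that no input forces a larger relaxation.

**Related work.** He et al. [7] studied batch maintenance under a response-time constraint mainly offline, and [10] reduced the online problem to paging. For paging, any fixed relaxation above $1$ gives a constant ratio [8, 13]. We are not aware of a competitive analysis of view maintenance with cancellation.

Geometrically, we chase balls of a fixed radius. Yi and Zhang [12] study a related tracking problem in which the cost is the number of messages, and their ratios grow with the dimension. Convex bodies in an $n$-dimensional normed space can be chased with ratio $n$ [11]. Without relaxation, polynomial dependence on $n$ is unavoidable [3]. Our balls are in general not convex.

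The closest dimension-independent result is that of Bhattacharya et al. [2]. They chase mixed packing-covering bodies in $\ell_1$ with ratio $O(\epsilon^{-1}\log(k/\epsilon))$, where covering constraints have at most $k$ variables and packing constraints are relaxed by $1+\epsilon$. With finitely many pages, our fractional problem can be written in their form with $k=2$. Lemma 2 removes the logarithm in this case, which is optimal. Our deterministic lower bound can be read as a strategy in the scatter-dimension game of Abbasi et al. [1]. Other borrowed ideas are credited where they are used.

## 2 Simple Algorithm for Relaxation Above Two

The *flush-when-full* rule processes the entire backlog whenever its cost exceeds $\rho H$. Its classical analysis for paging [8] carries over, and shows where cancellation matters.

**Theorem 1.** *For $\rho>2$, flush-when-full is $\rho/(\rho-2)$-competitive in both models. In the problem of [10], it is $\rho/(\rho-1)$-competitive for every $\rho>1$.*

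*Proof.* Let $s<t$ be consecutive flush times, counting time $0$ as a flush. The flush at $t$ costs $\ell=d(x_s,x_t)>\rho H$. In steps $s+1,\dots,t$, the offline schedule pays at least
$$d(c_s,c_t)\ge \ell-2H\ge(1-2/\rho)\ell .$$
In the problem of [10] we have $c_s\le x_s\le x_t$ coordinatewise. Hence $\ell\le d(c_s,x_t)\le d(c_s,c_t)+H$, and only one $H$ is lost. Summing over flushes proves both claims. $\square$

So without cancellation, every relaxation above $1$ suffices. With cancellation, the argument leaves open the range $1<\rho\le2$.

## 3 Fractional Algorithm and the Linear Case

As in [10], we replace each table by a collection of pages. Our pages must represent changes in both directions, and must do so exactly, since any constant-factor loss would move the threshold. The representation is a standard decomposition into cuts (see [4] for background).

**Lemma 1.** *For each table $i$ there are a measure space $P_i$ of pages and integrable functions $\phi_i(a):P_i\to\{0,1\}$, for $a\in\mathbb R$, such that $\phi_i(0)=0$ and $\|\phi_i(a)-\phi_i(b)\|_1=d_i(a,b)$.*

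*Proof.* Let $A=f_i(0+)$, let $f_i'$ be the right derivative, and let $B=\lim_{s\to\infty}f_i'(s)$. Define a measure $\mu$ on $(0,\infty)$ by $\mu((\theta,\infty))=f_i'(\theta)-B$. Integrating $f_i'$ gives, for $s>0$,
$$f_i(s)=A+Bs+\int\min(s,\theta)\,d\mu(\theta).$$
Pages are subsets of the line, of three kinds:

1. single points, each with weight $A/2$;
2. half-lines $[p,\infty)$, with weight $B\,dp$;
3. intervals $[p,p+\theta)$, with weight $\frac12\,dp\,d\mu(\theta)$.

A page *separates* two numbers if it contains exactly one of them. For two numbers at distance $s>0$, the separating pages of the three kinds have total weights $A$, $Bs$, and $\int\min(s,\theta)\,d\mu(\theta)$. Let $\phi_i(a)$ indicate the pages that separate $a$ from $0$. Then $|\phi_i(a)-\phi_i(b)|$ indicates those that separate $a$ from $b$. $\square$

Let $P$ be the disjoint union of the $P_i$, and let $\phi(x)$ equal $\phi_i(x_i)$ on $P_i$. Writing $\|\cdot\|$ for the $L_1$ norm, we have $\|\phi(x)-\phi(y)\|=d(x,y)$.

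The *fractional algorithm* has a parameter $\lambda>1$. It keeps an integrable function $u:P\to[0,1]$, initially $0$. On request $x_t$, it moves every value $u(p)$ toward $\phi(x_t)(p)$ at unit speed, stopping that value when it arrives. The whole process stops as soon as $\|u-\phi(x_t)\|\le\lambda H$. This is a two-sided version of the uniform credit decrease in Young's file caching algorithm [13]. Its analysis uses the quadratic potential familiar from online gradient descent [14].

**Lemma 2.** *The total $L_1$ movement of $u$ is at most $\frac{\lambda}{\lambda-1}\mathrm{OPT}$.*

*Proof.* Define the non-negative potentials
$$\Psi=\int_P u(1-u),\qquad \Phi=\int_P\bigl(u-\phi(c)\bigr)^2,$$
where $c$ is the current offline state. Both start at $0$. In each step, let the offline schedule move first. Since $|u^2-(1-u)^2|\le1$, its move raises $\Phi$ by at most its cost.

Now consider the algorithm's move. Put $b=\phi(x_t)$, and let $e_0=|u-b|$ before the move. After the process has run for time $s$, the distance to $b$ is $E(s)=\int_P(e_0-s)_+$. This function is continuous and vanishes at $s=1$, so the stopping time $\tau$ is well defined. Also $E(s)>\lambda H$ for $s<\tau$. With $e_1=(e_0-\tau)_+$, set
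$$Q=\int_P(e_0^2-e_1^2)=2\int_0^\tau E(s)\,ds\ \ge\ 2\tau\lambda H .$$

On each page, $u$ moves by $e_0-e_1$, and $u(1-u)$ changes from $e_0(1-e_0)$ to $e_1(1-e_1)$. Therefore
$$\text{movement}+\Delta\Psi=Q. \tag{1}$$

On a page where $\phi(c_t)=b$, the integrand of $\Phi$ changes by $-(e_0^2-e_1^2)$. On any other page it changes by
$$(1-e_1)^2-(1-e_0)^2\le 2\tau-(e_0^2-e_1^2).$$
These other pages have total weight $d(c_t,x_t)\le H$. Hence
$$\Delta\Phi\le 2\tau H-Q\le-(1-1/\lambda)Q. \tag{2}$$

By (2), the sum of $Q$ over all steps is at most $\frac\lambda{\lambda-1}\mathrm{OPT}$. By (1), this sum bounds the movement. $\square$

For linear costs, the fractional state can be converted into a schedule without loss. The matching lower bound reveals random signs one at a time, as is customary in convex body chasing [3].

**Theorem 2.** *Let $\rho=1+\epsilon$ with $\epsilon>0$. If every $f_i$ is linear, there is a deterministic $(1+1/\epsilon)$-competitive algorithm in the real model. For $\epsilon\le1/6$ and suitable $n$ and $H$, every randomized algorithm for $f_i(s)=s$ has ratio $\Omega(1/\epsilon)$.*

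*Proof.* For linear costs, all pages are half-lines $[p,\infty)$. Run the fractional algorithm with $\lambda=\rho$. If $u_i$ is the restriction of $u$ to $P_i$, put
$$z_i=\int_{p>0}u_i(p)\,dp-\int_{p\le0}u_i(p)\,dp .$$
This map sends $\phi(x)$ to $x$ and does not increase distances. The upper bound follows from Lemma 2.

For the lower bound, let $m\ge3$ be the largest odd integer not exceeding $1/(12\epsilon^2)$. Index $n=2^m$ tables by $\omega\in\{-1,1\}^m$. A round draws independent uniform signs $\sigma_1,\dots,\sigma_m$. Its $j$-th request has coordinates $\sigma_j\omega_j$.

Let $c$ have coordinates $\operatorname{sign}\sum_j\sigma_j\omega_j$. By symmetry, every request of the round is at distance $(1-\kappa)n$ from $c$. Here $\kappa=\mathbb E|S|/m$, and $S$ is a sum of $m$ independent uniform signs. Since $\mathbb ES^2=m$ and $\mathbb ES^4\le3m^2$, Hölder's inequality gives $\kappa\ge1/\sqrt{3m}\ge2\epsilon$. Set $H=(1-\kappa)n$. The offline schedule pays at most $2n$ per round by moving to $c$.

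The two possible values of each request are at distance $2n$ from each other. So the request is at expected distance at least $n$ from the algorithm's previous state. The algorithm thus pays at least $n-\rho H\ge\epsilon n$ per request in expectation. Repeating the round many times gives a ratio of at least $m\epsilon/2=\Omega(1/\epsilon)$. $\square$

## 4 Constant-Competitive Algorithm

We now allow arbitrary concave costs in the real model, and put $\gamma=\max_i\gamma(f_i)$. The key step is to replace a fractional state by one actual state that is nearly as good for *all* possible requests at once.

**Lemma 3.** *For every integrable $u$ on $P$ there is a point $z\in\mathbb R^n$ such that*
$$d(z,x)\le\gamma\,\|u-\phi(x)\|\qquad\text{for all }x\in\mathbb R^n .$$

*Proof.* Both sides are sums over tables, so fix a table $i$. For $a\in\mathbb R$, define
$$r(a)=\|u_i-\phi_i(a)\|,\qquad J(a)=\{v\in\mathbb R: d_i(v,a)\le\gamma\, r(a)\}.$$
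The function $f_i$ is non-decreasing and is continuous except possibly for an upward jump after $0$. So $J(a)$ is either a bounded closed interval centered at $a$, possibly a single point, or the whole line. We need a point common to all the $J(a)$.

Take $a<b$ and $v\in[a,b]$. Concavity, the definition of $\gamma$, and Lemma 1 give
$$d_i(v,a)+d_i(v,b)\le 2f_i\Bigl(\frac{b-a}2\Bigr)\le\gamma f_i(b-a)\le\gamma\, r(a)+\gamma\, r(b).$$
Thus $v$ belongs to $J(a)$ or to $J(b)$. These two closed sets cover $[a,b]$, and each of them meets it. Since $[a,b]$ is connected, they intersect.

The bounded intervals among the $J(a)$ therefore intersect pairwise. The supremum of their left endpoints lies in all of them, and we take it as $z_i$. If there are no bounded intervals, any $z_i$ will do. $\square$

Call such a point a *rounding* of $u$. Rounding at every step would be too expensive, since concave costs penalize small moves. We round only when the constraint forces us to.

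Write $\rho=\gamma(1+2\delta)$ with $\delta>0$, and simulate the fractional algorithm with $\lambda=1+\delta$. The algorithm stores a snapshot $\bar u$ of the fractional state, and its actual state $z$ is a rounding of $\bar u$. Initially $\bar u=0$ and $z=0$, which is a valid rounding. On request $x_t$, it first updates $u$. If $d(z,x_t)>\rho H$, it sets $\bar u\leftarrow u$ and moves to a rounding of $u$. Otherwise it processes nothing.

**Theorem 3.** *In the real model, let $\rho=\max_i\gamma(f_i)+\epsilon$ with $0<\epsilon\le1$. This deterministic algorithm meets the relaxed constraint and pays $O(1/\epsilon^2)\cdot\mathrm{OPT}$. The hidden constant is absolute.*

*Proof.* After a move to a new rounding $z'$, we have $d(z',x_t)\le\gamma(1+\delta)H\le\rho H$. So the constraint always holds.

Consider such a move, and let $M=\|u-\bar u\|$ just before the snapshot is replaced. By Lemma 3,
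$$\gamma(1+2\delta)H<d(z,x_t)\le\gamma\,\|\bar u-\phi(x_t)\|\le\gamma\bigl(M+(1+\delta)H\bigr).$$
Hence $M>\delta H$, and the move costs
$$d(z,z')\le d(z,x_t)+d(x_t,z')\le\gamma\bigl(M+2(1+\delta)H\bigr)\le\gamma(3+2/\delta)M .$$
The sum of $M$ over all moves is at most the total movement of $u$. By Lemma 2, the ratio is at most $\gamma(3+2/\delta)(1+1/\delta)$. Finally, $\gamma\le2$ and $\delta=\epsilon/(2\gamma)\ge\epsilon/4$. $\square$

**Remark.** The algorithm also works in the integer model when single updates are cheap. Suppose $\sum_if_i(1)\le\delta H$, and replace each coordinate of a rounding by a nearest integer. This adds at most $\delta H$ to the pending cost and at most $2\delta H\le 2M$ to each move. With relaxation $\rho+\delta$, the same proof gives ratio $O(1/\epsilon^2)$.

Call a schedule *conservative* if, in every step and table, its new state lies between its old state and the request. Such a schedule only ever processes part of the current backlog. The next lemma makes any of our algorithms conservative, with an arbitrarily small increase in relaxation.

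**Lemma 4.** *Let $\lambda>1$. In either model, a schedule $y_t$ can be converted online into a conservative schedule $z_t$ with $d(z_t,x_t)\le\lambda\, d(y_t,x_t)$. The cost grows by a factor of at most $\lambda/(\lambda-1)$.*

*Proof.* Treat each table separately, and write $x,y,z$ for its three current values. After $x$ and $y$ are updated, act only if $d_i(z,x)>\lambda\, d_i(y,x)$. In that case $y$ is strictly closer to $x$ than $z$ is. If $y$ lies between $z$ and $x$, move to $y$. Otherwise $x$ lies between $z$ and $y$, and we move to $x$.

The potential $d_i(z,y)$ starts at $0$ and rises by at most the cost of $y$. A move of the first kind lowers it by the cost of the move. A move of the second kind lowers it by $d_i(z,y)-d_i(x,y)\ge(1-1/\lambda)\,d_i(z,x)$. $\square$

## 5 Lower Bounds Below the Threshold

Let all tables have the cost function $f$. We treat the two models together.

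- In the real model, suppose $1<\rho<\gamma(f)$. Choose $D$ with $2f(D/2)>\rho f(D)$, and let $\beta=f(D/2)/f(D)$.
- In the integer model, suppose $1<\rho<2$. Let $D=1$ and $\beta=1$.

Scale costs so that $f(D)=1$. In both cases $\beta>\rho/2$, so we can fix $\delta>0$ with
$$\eta:=\beta-\rho\left(\tfrac12+\delta\right)>0 .$$
Set $H=(\frac12+\delta)n$. All requests will be *corners*, that is, points of $\{0,D\}^n$. On corners, $d$ is the Hamming distance.

For any state $z$, define the corner $\operatorname{opp}(z)$ to have coordinate $D$ where $z_i<D/2$, and $0$ elsewhere. Every table contributes at least $\beta$ to its distance from $z$, so
$$d(z,\operatorname{opp}(z))\ge\beta n=\rho H+\eta n. \tag{3}$$
An algorithm in state $z$ must therefore pay at least $\eta n$ by the time it has served $\operatorname{opp}(z)$.

Say that a request $x$ *excludes* a corner $c$ if $d(x,c)>H$. We need many candidate offline states, few of which are excluded by any one request. This is a list-decodable code, and the usual random construction supplies it [5].

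**Lemma 5.** *Let $N=\lfloor e^{\delta^2n}\rfloor$ and $L=\lceil1/\delta^2\rceil$. There is a list $C$ of $N$ corners such that every corner excludes fewer than $L$ entries of $C$.*

*Proof.* Choose the entries independently and uniformly. By Hoeffding's inequality, a given corner excludes a given entry with probability at most $e^{-2\delta^2n}$. The probability that some corner excludes $L$ entries is at most
$$2^nN^Le^{-2\delta^2nL}\le2^ne^{-n}<1.\qquad\square$$

The input consists of rounds. In each round, some entry $c$ of $C$ is excluded by no request. The offline schedule can then serve the round at cost at most $n$ by moving to $c$.

It can even do so conservatively, by setting table $i$ to $c_i$ at the first request whose $i$-th coordinate is $c_i$. Until then, the table has pending cost at most $1$, which is what it would have at $c_i$.

**Theorem 4.** *Fix $f$, and fix $1<\rho<\gamma(f)$ in the real model or $1<\rho<2$ in the integer model. For all large $n$ there is an $H$ for which every deterministic algorithm has ratio $2^{\Omega(n)}$ and every randomized algorithm has ratio $\Omega(n)$. This holds even against conservative offline schedules.*

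*Proof.* Against a deterministic algorithm, a round consists of $\lfloor N/L\rfloor$ requests. Each is $\operatorname{opp}(z)$ for the algorithm's current state $z$. Together they exclude fewer than $N$ entries, so one entry survives. By (3), the algorithm pays at least $\eta n$ per request. Repeating rounds overcomes any additive constant, so the ratio is at least $\eta\lfloor N/L\rfloor=2^{\Omega(n)}$.

For randomized algorithms, it suffices by Yao's principle to give an input distribution that is hard for every deterministic algorithm. Let $m=\lfloor\ln N/\ln(2L)\rfloor=\Theta(n)$. A round starts with a fixed set $A_0$ of $(2L)^m$ entries of $C$ and has $m$ stages. Stage $j$ draws a uniformly random subset $A_j\subseteq A_{j-1}$ of size $|A_{j-1}|/(2L)$. It then requests, in a fixed order, every corner that excludes no entry of $A_j$. The single entry of $A_m$ survives the whole round.

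Condition on everything before stage $j$. This fixes the algorithm's state $z$. The corner $\operatorname{opp}(z)$ excludes fewer than $L$ entries of $A_{j-1}$, and each of them belongs to $A_j$ with probability $1/(2L)$. So with probability at least $1/2$, none of them belongs to $A_j$, and $\operatorname{opp}(z)$ is requested during the stage.

By (3), the expected cost of each stage is at least $\eta n/2$. Repeating independent rounds gives a ratio of at least $\eta m/2=\Omega(n)$. $\square$

**Remark.** (1) These inputs may have length exponential in $n$.

(2) Suppose instead that tables are sets of tuples, and that a batch inserting or deleting $s$ tuples costs $f(s)$. The threshold is again $2$. The first claim of Theorem 1 uses only the triangle inequality, and the integer lower bound needs only one tuple per table.

## 6 Optimal Algorithms Below the Threshold

We now match Theorem 4, for arbitrary concave $f_1,\dots,f_n$ and in both models. Write $\rho=1+3\delta$. When a state turns out to be far from a request, a short list of corrections contains one that is closer to the offline state. This idea comes from search-tree algorithms for the closest string problem [9]. Here concavity keeps the list short even though each table has infinitely many states.

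**Lemma 6.** *For any points $y$ and $x$ there is a list of $8^n$ points with the following property. If $d(c,x)\le d(y,x)-2\delta H$, then some $y'$ in the list satisfies $d(y',c)\le d(y,c)-\delta H$.*

*Proof.* Let $q=\delta H/n$. An entry $y'$ is specified by non-negative integers $k_1,\dots,k_n$ with sum $n$, together with one bit per table. There are at most $4^n\cdot2^n$ specifications.

If $k_i=0$, put $y_i'=y_i$. Otherwise, bit $i$ selects one of two rules:

- (a) put $y_i'=x_i$;
- (b) among the states $v$ between $y_i$ and $x_i$ with $d_i(v,x_i)\le d_i(y_i,x_i)-k_iq$, let $y_i'$ be the one nearest to $y_i$.

The set in (b) is closed. If it is empty, put $y_i'=y_i$. Pad the list with copies of $y$.

Given $c$, let $g_i=\max\{0,\,d_i(y_i,x_i)-d_i(c_i,x_i)\}$. Then $\sum_ig_i\ge2nq$, so $\sum_i\lfloor g_i/q\rfloor\ge n$. Choose the $k_i$ with sum $n$ and $k_iq\le g_i$. Whenever $k_i>0$, the value $c_i$ is strictly closer to $x_i$ than $y_i$ is, and there are two cases.

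If $x_i$ lies between $y_i$ and $c_i$, use rule (a). Then
$$d_i(y_i',c_i)=d_i(x_i,c_i)\le d_i(y_i,x_i)-k_iq\le d_i(y_i,c_i)-k_iq .$$

Otherwise $c_i$ lies between $y_i$ and $x_i$, and we use rule (b). Since $c_i$ belongs to the set in (b), the point $y_i'$ lies between $y_i$ and $c_i$. Let $h\le s\le \ell$ be the ordinary distances on the line from $y_i$ to $y_i'$, $c_i$, and $x_i$, respectively. By concavity,
$$d_i(y_i,c_i)-d_i(y_i',c_i)=f_i(s)-f_i(s-h)\ge f_i(\ell)-f_i(\ell-h)\ge k_iq .$$

Summing over tables gives a decrease of at least $nq=\delta H$. $\square$

Let $K=\lfloor1/\delta\rfloor+1$. The algorithm works in phases and simulates $8^{nK}$ *experts* in each phase, one for every string of length $K$ over $\{1,\dots,8^n\}$.

All experts start at the first request of the phase. While an expert's position $y$ satisfies $d(y,x_t)>\rho H$, it reads its next symbol and moves to that entry of the list for $(y,x_t)$. It *dies* if it needs a symbol and has none left. When all experts are dead, a new phase starts with the current request. Experts and phases depend only on the requests.

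**Lemma 7.** *If consecutive phases start at steps $s$ and $t$, the offline schedule pays more than $\delta H$ in steps $s+1,\dots,t$.*

*Proof.* Suppose not. Then $c=c_s$ is within $(1+\delta)H$ of each of $x_s,\dots,x_t$. Whenever an expert at $y$ must move on one of these requests $x$, we have $d(c,x)\le d(y,x)-2\delta H$, so Lemma 6 applies.

Consider an expert whose symbols always select the entry promised by the lemma. After $j$ symbols, it is within $(1+\delta-j\delta)H$ of $c$. If it needed symbol $K+1$, the lemma would give a point at negative distance from $c$. So this expert survives step $t$, a contradiction. $\square$

At the start of a phase, the algorithm orders the experts. After each request it takes the position of the first living expert, and so meets the relaxed constraint. The deterministic version uses a fixed order. The randomized version uses a uniformly random order, as in randomized marking [6].

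**Theorem 5.** *For $1<\rho\le2$ and arbitrary concave costs, in either model, the deterministic version has ratio $2^{O(n/(\rho-1))}$ and the randomized version has ratio $O(n/(\rho-1)^3)$.*

*Proof.* Let $F$ be the number of experts followed in a phase. The algorithm moves at most $(K+1)F$ times in that phase, and $F\le8^{nK}$.

For a random order, rank the experts from last to die to first to die, breaking ties in a fixed way. The expert of rank $j$ is followed only if it precedes the $j-1$ experts ranked before it. This has probability $1/j$, so $\mathbb EF\le1+nK\ln8$.

By the triangle inequality, a move in step $t$ costs at most
$$2\rho H+d(x_{t-1},x_t)\le(2\rho+2)H+d(c_{t-1},c_t).$$
By Lemma 7 there are at most $1+\mathrm{OPT}/(\delta H)$ phases. The ratio is therefore at most $1+(2\rho+2)(K+1)\bar F/\delta$, where $\bar F$ is the applicable bound on $F$ or $\mathbb EF$. Substituting $K=O(1/\delta)$ proves both claims. $\square$

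Theorems 1, 3, 4, and 5 together establish the table in Section 1, in both models.

## 7 Conclusions

When divisible updates can cancel, the threshold relaxation for a constant competitive ratio equals the largest saving that merging two equal batches can provide. Between $1$ and this threshold, deterministic algorithms lose a factor exponential in the number of tables, and randomized algorithms lose a linear factor.

We leave open the behavior exactly at the threshold, and the best dependence on $\epsilon$ above it for nonlinear costs. It would also be interesting to know whether $\gamma(f)$ remains the threshold when each table holds a vector of real values and $f$ is applied to the $\ell_1$ norm of its backlog. The lower bound carries over to that setting, but the proof of Lemma 3 uses the order of the line.
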